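# Greedy $k$-Center without the Greedy Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy algorithm for $k$-center defines each center in terms of all earlier ones, and existing methods for reproducing its output from noisy distance samples learn the centers in that order. We show that the set of centers can be much cheaper to learn than the order. Suppose that an arbitrary instance on $n$ points is randomly perturbed at scale $\eta$, and that distance queries have noise variance $\sigma^2\ge\eta^2$. Up to logarithmic factors, the optimal query complexity is $nk\,\sigma^2/\eta^2$ for the exact greedy set and $(nk+k^4)\,\sigma^2/\eta^2$ for the greedy order. The first bound is attained by an algorithm that certifies that a point is a center without determining when it is chosen.

## I. Introduction

The greedy algorithm for $k$-center repeatedly adds the point farthest from the centers chosen so far, and it achieves approximation ratio two in every metric space [2]. Jali, Karamchandani and Moharir [1] asked how to reproduce its output when distances can only be sampled with noise. They solve one bandit problem per stage, so their algorithms learn the order of the centers along with their identities. Their lower bound also requires the order to be correct.

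The clustering, however, depends only on the set of centers. *Does one have to learn the order to learn the set?* It may seem so, because one wrong choice can change every later center. On the other hand, two nearly tied candidates that are far from each other will both be chosen, whichever comes first. We show that after a random perturbation of any instance, only a few near ties can affect the set, and that an algorithm can resolve these without paying for the others.

## II. Our Contributions

*(a)* We prove that the order is expensive. Let $D$ bound the difference between the first and last greedy radii. Learning the order takes $\Omega(\sigma^2k^3/D^2)$ expected queries on every Euclidean instance. On perturbed instances it takes $\Omega(\sigma^2k^4/D^2)$ queries once $k$ exceeds a constant times $D/\eta$ (Theorem 1). These bounds place no restriction on how an algorithm chooses its queries.

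*(b)* We give an algorithm, NS-Set, that returns the exact greedy set with probability $1-\delta$ on every instance, with an instance-dependent query bound (Theorem 3). On perturbed instances it uses $\tilde O(nk\sigma^2/\eta^2)$ queries without knowing $\eta$ (Theorem 4). This is the cost of reading the $nk$ distances used by the noiseless algorithm to precision $\eta$, although the gaps between candidates can be about $k^2$ times smaller than $\eta$.

*(c)* We prove matching bounds for both problems (Corollary 1). For a Gaussian point cloud in dimension at least $5n$ and $k=n/2$, NS-Set saves a factor $\tilde\Omega(n^2)$ over every algorithm that learns the order.

## III. Related Work

The closest work is [1], which builds on nearest-neighbor learning from noisy distances [3] and on maximin bandits [4]. We know of no later improvement for exact recovery of the greedy centers from this oracle. Work on noisy comparisons [5] and on weak and strong oracles [6], [7], [8] seeks constant-factor approximations under other noise models.

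In ordinary bandits, the best $k$ arms can be found without ranking them [9]. There the arms have fixed values, whereas here each choice changes the values of the remaining points. Making greedy choices out of order is a known technique for matchings [10], independent sets [11] and nearest-neighbor chains [12]. Our Lemma 1 is a statement of this type for farthest-first traversal. Our sampling rule is successive elimination [13].

Smoothed analysis is due to Spielman and Teng [14], and gaps between the best and second-best solutions were studied by Beier and Vöcking [15]. Our main estimate charges near misses to actual selections. A similar idea appears in analyses of the sparse vector technique in differential privacy [16].

Section IV gives the model, Section V the lower bounds, and Section VI the algorithm and its guarantees. The longer proofs are in the appendices.

## IV. Problem Setup

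An *instance* is a real array $d=(d_{u,v})$ with distinct entries, indexed by the unordered pairs of an $n$-point set $V$. It is *Euclidean* if $d_{u,v}=\|x_u-x_v\|^2/m$ for points in some $\mathbb R^m$. Write $d_{v,S}=\min_{a\in S}d_{v,a}$.

Fix $2\le k<n$ and a first center $s_1$. With $S_p=\{s_1,\dots,s_p\}$, define
$$s_{p+1}=\arg\max_{v\notin S_p}d_{v,S_p},\qquad r_p=d_{s_{p+1},S_p}.$$
We call $r_p$ the *radius* of $s_{p+1}$. The *stages* are $p=1,\dots,k-1$. The gap at stage $p$ is
$$\Delta_p=r_p-\max_{v\notin S_{p+1}}d_{v,S_p},\qquad\text{and}\qquad 0<\Delta_p\le r_p-r_{p+1}.\tag{1}$$

In the Noisy Distance Sampling (NS) model of [1], a query to a pair returns $d_{u,v}$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma$ known. An algorithm is *$\delta$-correct for the set* if on every instance it returns $S_k$ with probability at least $1-\delta$. It is *$\delta$-correct for the order* if it returns $(s_1,\dots,s_k)$ with that probability. Its number of queries is denoted by $T$.

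Throughout, $\delta\le1/100$ and $n$ exceeds an absolute constant. The letters $c,C$ denote positive absolute constants, and tildes hide powers of $\log(nσ/\eta)$.

**Definition.** A random instance with density $\pi$ is *$\eta$-smooth* if there is a set $\mathcal G$ of probability at least $1-1/n$ such that
$$\pi(d+h)\ge\pi(d)/2\qquad\text{for all }d\in\mathcal G,\ \|h\|_1\le\eta .$$

The entries need not be independent. The definition covers Gaussian perturbations of the distances and, in high dimension, of the points.

**Proposition 1.**

*(a) Add independent $\mathcal N(0,\tau^2)$ variables to the entries of any base array. The result is $\eta$-smooth with $\eta=c\tau/\sqrt{\log n}$.*

*(b) Add independent $\mathcal N(0,\tau^2I)$ vectors to any $n$ points in $\mathbb R^m$, where $m\ge5n$. The resulting Euclidean instance is $\eta$-smooth with $\eta=c\tau^2/\sqrt{m\log n}$.*

The proof is in Appendix A. The perturbation is drawn once, and the task is to recover the greedy centers of the perturbed instance. Probabilities for smooth instances are over both the instance and the run of the algorithm.

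## V. Lower Bounds

The results of this section require correctness only on Euclidean instances.

**Theorem 1.** *Consider an algorithm that is $\delta$-correct for the order.*

*(a) On every Euclidean instance,*
$$\mathbb E[T]\ \ge\ \sum_{p=1}^{k-1}\frac{\sigma^2\log\frac1{2.4\delta}}{(r_p-r_{p+1})^2}\ \ge\ \frac{\sigma^2(k-1)^3}{(r_1-r_k)^2}\log\frac1{2.4\delta}.$$

*(b) Let $d$ be $\eta$-smooth and $0<D\le(k-1)\eta/2$. Suppose that with probability at least $9/10$, $d$ is Euclidean and $r_1-r_k\le D$. Then with probability at least $1/2$,*
$$T\ge c\,\sigma^2k^4\log(1/\delta)/D^2.$$

By (1), the gaps sum to at most $D$, so a typical gap is $O(D/k)$. Under smoothness the smallest is $O(D/k^2)$, and an algorithm for the order must resolve it. This applies in particular to algorithms that certify the centers one after another, as those of [1] do.

**Theorem 2.** *Let $k\le n/2$ and $\tau>0$. For every algorithm that is $\delta$-correct for the set, there is a base array in Proposition 1(a) for which, with probability at least $1/2$,*
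$$T\ge c\,nk\,\sigma^2/(\tau^2\log n).$$

The proofs are in Appendices B and C.

## VI. Learning the Centers out of Order

### A. NS-Set: Algorithm

For a nonempty set $A$, its *continuation* is the sequence of remaining points, with their radii, that greedy selection produces when started from $A$.

**Lemma 1.** *Let $u\in X\subseteq V\setminus A$ and $r=\max_{v\notin A}d_{v,A}$. Suppose that $d_{v,A}<d_{u,A}$ for all $v\notin A\cup X$, and that $d_{u,v}>r$ for all $v\in X\setminus\{u\}$. Then $u$ is among the first $|X|$ points of the continuation of $A$, with radius $d_{u,A}$. Deleting this entry gives the continuation of $A\cup\{u\}$.*

*Proof.* Start from $A$. While only points of $X\setminus\{u\}$ have been added, the distance from $u$ to the centers remains $d_{u,A}$, so the next point lies in $X$. The continuation therefore begins $v_1,\dots,v_i,u$, with all these points in $X$.

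Adding $u$ first does not change the distance from any point of $X\setminus\{u\}$ to the centers, and it can only lower that of other points. Hence $v_1,\dots,v_i$ are again chosen, with the same radii. After that, the two runs have the same set of centers. ∎

NS-Set samples until it can apply Lemma 1. Put
$$\varepsilon_j=\sigma2^{-j},\qquad t_j=\left\lceil2\cdot4^j\log\frac{4n^2(j+1)^2}{\delta}\right\rceil .$$
The *level-$j$ estimate* $\hat d^{\,j}_{u,v}$ is the mean of $t_j$ queries. It is computed when first needed and then stored.

**Algorithm 1: NS-Set**

1. Set $A=\{s_1\}$, and $A_v=\{s_1\}$ for every $v\ne s_1$.
2. While $|A|<k$, perform a *round*:
   - Set $X=V\setminus A$, and $B_v=A_v$ for $v\in X$.
   - For $j=0,1,2,\dots$:
     - For each $v\in X$, set $f_v=\min_{a\in B_v}\hat d^{\,j}_{v,a}$. Delete from $B_v$ every $a$ with $\hat d^{\,j}_{v,a}>f_v+2\varepsilon_j$.
     - Set $u=\arg\max_{v\in X}f_v$. Delete from $X$ every $v$ with $f_v<f_u-4\varepsilon_j$.
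     - If $|X|\le k-|A|$, call $\mathrm{Far}(u,v,f_u+\varepsilon_j,j)$ for each $v\in X\setminus\{u\}$, and leave the loop if all calls return true.
   - Add $u$ to $A$, and to $A_v$ for every $v\notin A\cup X$.
3. Return $A$.

The test $\mathrm{Far}(u,v,\theta,j)$ examines $i=0,\dots,j$ in turn. It returns true as soon as $\hat d^{\,i}_{u,v}>\theta+\varepsilon_i$, and false as soon as $\hat d^{\,i}_{u,v}<\theta-\varepsilon_i$. If neither happens, it returns false.

We write NS-Order for the variant that makes no calls to Far and leaves the loop only when $|X|=1$.

### B. NS-Set: Correctness and Query Complexity

Define the set of contenders at stage $p$ by
$$W_p(\varepsilon)=\{v\notin S_p:\ d_{v,S_p}\ge r_p-\varepsilon\}.$$
Stage $p$ is *$\varepsilon$-blocked* if $|W_p(\varepsilon)|>k-p$, or if two points of $W_p(\varepsilon)$ are at distance at most $r_p+\varepsilon$.

Let $E_p(\varepsilon)$ be the set of pairs $\{v,w\}$ with
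$$v\in W_p(\varepsilon),\qquad w\in S_p\cup W_p(\varepsilon),\qquad |d_{v,w}-r_p|\le\varepsilon .$$
Let $F(\varepsilon)$ be the union of $E_p(\varepsilon)$ over the $\varepsilon$-blocked stages. Finally, let $J$ be the least $j\ge0$ for which no stage is $6\varepsilon_j$-blocked. It is finite, because stage $p$ is not $\varepsilon$-blocked when $\varepsilon<\Delta_p$.

**Theorem 3.** *Put $\Lambda=(J+2)nk$. On every instance, with probability at least $1-\delta$, NS-Set returns $S_k$ and*
$$T\le\Lambda t_0+\sum_{j<J}t_{j+1}\min\{\Lambda,\ |F(6\varepsilon_j)|\}.\tag{2}$$

The proof is in Appendix D. For an example, put $s_1$ at the origin, $k-1$ points at nearly orthogonal vectors of nearly equal length, and all other points near the origin. The gaps can be arbitrarily small, but no stage is $(r_1/2)$-blocked, so (2) does not depend on them.

*Remark.* The proof uses only a sub-Gaussian tail bound. It therefore also covers the Dimension Sampling oracle of [1] with random coordinates, taking $\sigma=1/2$.

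### C. Smooth Instances

Our main result bounds (2) on every smooth instance.

**Theorem 4.** *Let $d$ be $\eta$-smooth, $\sigma\ge\eta$, and $1/n\le\beta\le1/2$. Each of the following holds with probability at least $1-\delta-C\beta$.*

*(a) NS-Set returns $S_k$ after*
$$\tilde O\Big(\big(nk+k^2/\beta^2\big)\frac{\sigma^2}{\eta^2}\log\frac1\delta\Big)\ \text{queries.}$$

*(b) NS-Order returns $(s_1,\dots,s_k)$ after*
$$\tilde O\Big(\big(nk+k^4/\beta^4\big)\frac{\sigma^2}{\eta^2}\log\frac1\delta\Big)\ \text{queries.}$$

The proof is in Appendix E. Apart from the last stage, a near tie matters only if the loser is close to the winner. Slightly increasing a few of the loser's distances turns it into a center, and the new instance almost determines the stage at which it had lost. Since there are only $k$ centers, this bounds the number of such ties of width $\varepsilon$ by $\tilde O(k\varepsilon/\eta)$. The corresponding bound for all ties is $\tilde O(k^2\varepsilon/\eta)$.

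**Corollary 1.** *Let $k\le n/2$, $\sigma\ge\eta$ and $\delta=1/100$. Consider the least budget within which some $\delta$-correct algorithm stops with probability at least $2/3$ on every $\eta$-smooth instance. It equals*
$$\tilde\Theta\big(nk\,\sigma^2/\eta^2\big)\ \text{ for the set,}\qquad \tilde\Theta\big((nk+k^4)\,\sigma^2/\eta^2\big)\ \text{ for the order.}$$

*Proof.* Theorem 4 with a small constant $\beta$ gives the upper bounds. Theorem 2 gives the lower bound with $nk$ for both problems.

For the term $k^4$, use Proposition 1(a) with all base entries equal to a large number. With probability at least $1-1/n$, the instance is Euclidean (see Appendix C) and $r_1-r_k\le6\tau\sqrt{\log n}=O(\eta\log n)$. Theorem 1(b) applies when $k\ge C\log n$. For smaller $k$, the term $nk$ dominates. ∎

The Gaussian cloud of Section II is Proposition 1(b) with all base points equal. Its entries have distribution $2\tau^2\chi^2_m/m$, so again $r_1-r_k=O(\eta\log n)$ with high probability. Theorems 1(b) and 4(a) then give the stated saving.

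## VII. Conclusion

On smooth instances, the exact greedy centers can be recovered at the cost of reading $nk$ distances to the precision of the perturbation. Recovering their order can cost polynomially more once $k$ is polynomially larger than $n^{1/3}$. Two questions remain. Our result for perturbed points assumes $m\ge5n$, and we do not know the optimal rate in low dimension. Also, a blocked stage need not affect the final set, and we do not determine the instance-optimal cost of learning the set.

## Appendix A: Proof of Proposition 1

*(a)* Let $\mathcal G$ be the event that every perturbation has absolute value at most $3\tau\sqrt{\log n}$. It fails with probability at most $n^2n^{-9/2}$. On $\mathcal G$,
$$\log\frac{\pi(d+h)}{\pi(d)}\ge-\frac{3\sqrt{\log n}\,\|h\|_1}{\tau}-\frac{\|h\|_1^2}{2\tau^2},$$
which proves the claim.

*(b)* Write $x_v=\mu_v+\tau g_v$. Let $P$ project onto a subspace of dimension $m'=m-n\ge4n$ orthogonal to all the $\mu_v$. The Gram matrix $\Gamma$ of the vectors $Pg_v$ has the Wishart density, proportional to $\det(\Gamma)^{(m'-n-1)/2}e^{-\operatorname{tr}\Gamma/2}$ on positive definite matrices [19].

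Let $Z$ consist of the diagonal of $\Gamma$ and the vectors $(I-P)g_v$. Given $Z$, the entry $d_{u,v}$ is a constant minus $2\tau^2\Gamma_{uv}/m$. So the conditional density of $d$ is proportional to $\det(\Gamma)^{(m'-n-1)/2}$.

Let $\mathcal G'$ be the event that
$$\lambda_{\min}(\Gamma)\ge m'/16,\qquad |(\Gamma^{-1})_{uv}|\le64\sqrt{\log n}/m'^{3/2}\quad(u\ne v).$$
The least singular value of an $m'\times n$ standard Gaussian matrix is below $\sqrt{m'}-\sqrt n-t$ with probability at most $e^{-t^2/2}$ [18]. Hence the first condition fails with probability at most $e^{-n/8}$.

For the second, project $Pg_u$ and $Pg_v$ orthogonally to the other $n-2$ vectors. The cosine of the angle between the projections is $-(\Gamma^{-1})_{uv}/\sqrt{(\Gamma^{-1})_{uu}(\Gamma^{-1})_{vv}}$. The projections are conditionally independent standard Gaussians in dimension at least $3m'/4$. So this cosine exceeds $4\sqrt{(\log n)/m'}$ in absolute value with probability at most $2n^{-6}$. It follows that $\mathbb P(\mathcal G')\ge1-1/(3n)$.

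Changing $d$ by $h$ adds to $\Gamma$ a symmetric matrix $H$ with zero diagonal and $b:=\sum_{u<v}|H_{uv}|=m\|h\|_1/(2\tau^2)$. If $\|h\|_1\le\eta$, then $b\le c\sqrt{m'/\log n}$. On $\mathcal G'$, the matrix $B=\Gamma^{-1/2}H\Gamma^{-1/2}$ has $\|B\|_F\le16\sqrt2\,b/m'\le1/2$, so
$$\log\det(I+B)\ge\operatorname{tr}B-\|B\|_F^2\ge-\frac{128\,b\sqrt{\log n}}{m'^{3/2}}-\frac{512\,b^2}{m'^2}.$$
For small $c$, the conditional density retains at least $3/4$ of its value. Integrating over $Z$ gives $\pi(d+h)\ge\frac34\pi(d)\,\mathbb P(\mathcal G'\mid d)$. Take $\mathcal G=\{d:\mathbb P(\mathcal G'\mid d)\ge2/3\}$, which has probability at least $1-1/n$ by Markov's inequality. ∎

## Appendix B: Proof of Theorem 1

We first state the form in which smoothness is used. Arrays with equal entries form a null set and are ignored.

**Lemma 2.** *Let $d$ be $\eta$-smooth and $\mathcal B\subseteq\mathcal G$. Let $\phi$ be an injective, piecewise affine map on $\mathcal B$ with $\|\phi(d)-d\|_1\le\eta$ and Jacobian determinant at least $\kappa>0$. Then $\mathbb P(\mathcal B)\le(2/\kappa)\,\mathbb P(\phi(\mathcal B))$.*

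*Proof.* By change of variables, $\mathbb P(\phi(\mathcal B))\ge\kappa\int_{\mathcal B}\pi\circ\phi\ge(\kappa/2)\,\mathbb P(\mathcal B)$. ∎

In every application below, each modified entry is an affine function of itself and of one unmodified entry. The Jacobian determinant is therefore the product of the slopes.

For $v\in V$ and $y>0$, let $d^{v,y}$ be $d$ with $y$ added to every entry involving $v$. If $d$ is Euclidean, so is $d^{v,y}$: move $v$ in a new coordinate and rescale. Its entries are distinct for all but finitely many $y$. If $v\notin S_{p+1}$ and $d_{v,S_p}+y>r_p$, its greedy order does not begin with $s_1,\dots,s_{p+1}$.

*Part (a).* We use the change-of-measure inequality [17, Lemma 1]. If two instances have different correct answers, the expected query counts on the first, weighted by the per-query KL divergences, sum to at least $\log\frac1{2.4\delta}$.

Apply it to $d$ and $d^{v,y}$, with $v=s_{p+2}$ and $y\downarrow r_p-r_{p+1}$. This is permitted because $d_{v,S_p}\ge r_{p+1}$. The expected number of queries involving $s_{p+2}$ is then at least $2\sigma^2(r_p-r_{p+1})^{-2}\log\frac1{2.4\delta}$. Summing over $p$ counts each query at most twice, which gives the first inequality. The second follows from convexity.

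*Part (b).* Put $\bar\Delta=2D/(k-1)\le\eta$ and $\varepsilon=80D/(k-1)^2$. Let $\mathcal B$ be the event that $d\in\mathcal G$, $r_1-r_k\le D$, and every gap exceeds $\varepsilon$. We claim that $\mathbb P(\mathcal B)\le1/10$.

By (1), each $d\in\mathcal B$ lies in at least $(k-1)/2$ of the sets $\mathcal B_p=\mathcal B\cap\{\Delta_p\le\bar\Delta\}$. If $\varepsilon\ge\bar\Delta$, then $\mathcal B$ is empty. Otherwise define $\phi_p$ on $\mathcal B_p$ by lowering the distance from $s_{p+1}$ to its nearest point in $S_p$, so that $\Delta_p$ is multiplied by $\varepsilon/\bar\Delta$.

This preserves the greedy order, that nearest point, and the runner-up's distance at stage $p$. So $\phi_p$ is injective, and its Jacobian determinant is $\varepsilon/\bar\Delta$. Earlier gaps cannot decrease, and later gaps do not change. In the image, $p$ is therefore the only stage with gap at most $\varepsilon$, and the images for different $p$ are disjoint. Lemma 2 gives
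$$\frac{k-1}2\,\mathbb P(\mathcal B)\le\sum_p\mathbb P(\mathcal B_p)\le\frac{2\bar\Delta}{\varepsilon},$$
which is the claim.

Thus, with probability at least $7/10$, $d$ is Euclidean and has a gap of at most $\varepsilon$. Fix such a $d$, let $v$ be the runner-up at that stage, and compare with $d^{v,y}$ for some $y\in(\varepsilon,2\varepsilon)$.

Put $t=\sigma^2\log(1/\delta)/(24\varepsilon^2)$. Let $a$ be the probability that, on $d$, the algorithm returns the order of $d$ within $t$ queries. On $d^{v,y}$ this event has probability at most $\delta$. Data processing for the first $t$ queries gives
$$a\log(1/\delta)-\log2\le2t\varepsilon^2/\sigma^2=\tfrac1{12}\log(1/\delta),$$
so $a\le1/4$. Hence $\mathbb P(T>t)\ge\frac7{10}(\frac34-\delta)>\frac12$. ∎

## Appendix C: Proof of Theorem 2

An array whose entries are all within $\rho$ of $M\ge n\rho$ is Euclidean. Indeed, $\sum_{u\ne v}a_ua_vd_{u,v}\le(n\rho-M)\|a\|^2\le0$ whenever $\sum_u a_u=0$, which is Schoenberg's criterion.

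Put $b=7\tau\sqrt{\log n}$ and $M=3nb$. Name $k$ points $c_1=s_1,c_2,\dots,c_k$, and call the others *outer*. Give each outer point $v$ an independent uniform index $i_v\in\{1,\dots,k-1\}$. The base entries are:

- $M+2b$ between $c_i$ and $c_j$ for $i,j<k$;
- $M-b$ between an outer point $v$ and $c_{i_v}$;
- $M+b$ between an outer point $v$ and every other $c_i$ with $i<k$;
- $M$ for all remaining pairs.

With probability at least $1-1/n$, all perturbations are smaller than $b/2$ in absolute value. Fix such perturbations. The greedy algorithm first selects $c_1,\dots,c_{k-1}$ in some order, and then $c_k$. If one outer point $v$ has its base entry $M-b$ raised to $M+b$, the last center is $v$ instead. All these instances are Euclidean.

Put $t'=(k-1)\sigma^2/(25b^2)$ and $t=(n-k)t'/10$. Let $T_v$ count the queries between $v$ and $c_1,\dots,c_{k-1}$. When $T\le t$, at most a tenth of the outer points have $T_v>t'$. So some outer $v$ satisfies $\mathbb P(T\le t,\ T_v>t')\le1/10$.

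Abort the algorithm just before $T_v$ would exceed $t'$, and let $\mathcal H$ be the event that it returns $\{c_1,\dots,c_k\}$. Condition on the indices of the other outer points. Let $P_i$ be the law of the run when $i_v=i$, and $Q$ its law when the entry of $v$ is raised. Then
$$Q(\mathcal H)\le\delta,\qquad\sum_i\mathrm{KL}(Q\,\|\,P_i)\le2b^2t'/\sigma^2 .$$
Pinsker's and Jensen's inequalities give $\mathbb P(\mathcal H)\le\delta+1/5$. Hence $\mathbb P(T\le t)\le2\delta+3/10$.

After averaging over the perturbations, this probability is still below $1/2$. It is therefore below $1/2$ for some fixed choice of the indices. Finally, $t\ge c\,nk\sigma^2/(\tau^2\log n)$. ∎

## Appendix D: Proof of Theorem 3

Think of all estimates as drawn in advance. By a union bound, with probability at least $1-\delta$ every level-$j$ estimate is within $\varepsilon_j$ of its mean, for all $j$. We assume this event.

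**One round.** Suppose that $d_{v,A_v}=d_{v,A}$ for all $v\notin A$, as holds initially. Put $r=\max_{v\notin A}d_{v,A}$.

The nearest center to $v$ is never deleted from $B_v$, so $|f_v-d_{v,A}|\le\varepsilon_j$. The farthest point is never deleted from $X$, so $|f_u-r|\le\varepsilon_j$ and $d_{u,A}\ge r-2\varepsilon_j$. After the deletions at level $j$,
$$r-6\varepsilon_j\le d_{v,A}\le d_{v,a}\le d_{v,A}+4\varepsilon_j\le r+4\varepsilon_j\qquad(v\in X,\ a\in B_v).\tag{3}$$
A point $v$ deleted at any level $i\le j$ satisfies
$$d_{v,A}<r-2\varepsilon_i\le d_{u,A}.\tag{4}$$

The threshold passed to Far lies in $[r,r+2\varepsilon_j]$. So Far returns true only if $d_{u,v}>r$, and it always returns true if $d_{u,v}>r+4\varepsilon_j$. It proceeds from level $i$ to level $i+1$ only if $|d_{u,v}-r|\le4\varepsilon_i$.

**Correctness.** When a round ends, (4) and the calls to Far establish the hypotheses of Lemma 1. They also show that omitting $u$ from $A_v$ for $v\in X\setminus\{u\}$ preserves $d_{v,A_v}=d_{v,A}$.

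By induction, the continuation of $A$ is the original greedy sequence with $A$ deleted and with the original radii. Each accepted point $u$ has original radius $d_{u,A}$. Since $|X|\le k-|A|$ at acceptance, the inclusion $A\subseteq S_k$ is also preserved.

**Queries.** In a given round, let $p$ be the largest index with $S_p\subseteq A$. Then $r=r_p$. Suppose the round continues past level $j$, and put $\varepsilon=6\varepsilon_j$. By (3), $X\subseteq W_p(\varepsilon)$.

Stage $p$ must be $\varepsilon$-blocked. Otherwise the points of $W_p(\varepsilon)$ do not affect each other's distances to the centers, so they are the next $|W_p(\varepsilon)|\le k-p$ centers after $S_p$. Then $X\subseteq S_k\setminus A$ and every call to Far succeeds, so the round would have ended. In particular, every round ends by level $J$.

Next, every pair whose level-$(j+1)$ estimate is used in this round lies in $E_p(\varepsilon)$. For pairs used by Far, this follows from the bounds above. For a pair $\{v,a\}$ with $a\in B_v\cap S_p$, it follows from (3). If $a\in B_v\setminus S_p$, then $a$ entered $A_v$ in an earlier round, with accepted set $A'$, in which $v$ was deleted from $X$. Since $d_{a,A'}$ is the original radius of $a$, (4) and (3) give
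$$d_{a,S_p}\ge d_{a,A'}>d_{v,A'}\ge d_{v,A}\ge r_p-\varepsilon .$$
Hence $a\in W_p(\varepsilon)$, and (3) again applies.

So at most $|F(6\varepsilon_j)|$ pairs are estimated at level $j+1$. Finally, at most $nk$ pairs meet $S_k$, and Far is called at most $(J+1)k^2$ times. Thus at most $\Lambda$ pairs are estimated at any level, which proves (2). ∎

## Appendix E: Proof of Theorem 4

Put
$$L=\lceil3\log_2n\rceil,\qquad\lambda=\eta/(3L^2).$$
We use two elementary facts. The centers $s_1,\dots,s_{p+1}$ and radii $r_1,\dots,r_p$ depend only on entries with an endpoint in $S_p$. They do not change if we lower entries involving a point outside $S_{p+1}$.

For a stage $q$, call $(v,q)$ an *$\varepsilon$-collision* if $v\in W_q(\varepsilon)\setminus\{s_{q+1}\}$ and
$$d_{v,s_{q+1}}\le r_q+2\varepsilon\quad\text{or}\quad q=k-1 .$$
Let $K(\varepsilon)$ be the number of $\varepsilon$-collisions. It is nondecreasing in $\varepsilon$.

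We first show that blocked stages force collisions. We then bound the numbers of collisions and contenders, and substitute into (2).

**Lemma 3.** *Let $p$ be a stage and $I=[r_p-\varepsilon,r_p]$.*

*(a) For each $v\in W_p(\varepsilon)$ there is a stage $q$ with $r_q\in I$ such that $v=s_{q+1}$ or $(v,q)$ is an $\varepsilon$-collision.*

*(b) If $p$ is $\varepsilon$-blocked, there is an $\varepsilon$-collision $(v,q)$ with $r_q\in I$.*

*Proof.* (a) Take the last stage $q\ge p$ with $v\notin S_q$ and $d_{v,S_q}\ge r_p-\varepsilon$. Then $r_q\in I$ and $v\in W_q(\varepsilon)$. If $v\ne s_{q+1}$ and $q<k-1$, maximality gives $d_{v,s_{q+1}}<r_p-\varepsilon\le r_q$.

(b) Suppose there is no such collision. By (a), every point of $W_p(\varepsilon)$ is chosen at a stage with radius in $I$, so there are at most $k-p$ of them. If two of them are $s_{q+1}$ and a later center $v$, then $v\in W_q(\varepsilon)$. Since $(v,q)$ is not a collision, $d_{v,s_{q+1}}>r_q+2\varepsilon\ge r_p+\varepsilon$. So $p$ is not blocked. ∎

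Let $\mathcal G_1$ be the set of $d\in\mathcal G$ such that, for every stage $p$ and every $v\notin S_p$,
$$|\{a\in S_p:\ d_{v,a}\le d_{v,S_p}+\eta/L\}|\le L.\tag{5}$$

**Lemma 4.** $\mathbb P(\mathcal G_1)\ge1-3/n$.

*Proof.* Fix $p$ and $v$, and consider the $d\in\mathcal G$ for which $v\notin S_p$ and (5) fails. Let $\theta$ be the $(L+1)$-st smallest distance from $v$ to a point of $S_p$. Replace each of the $L$ smaller distances $x$ by $\theta-2(\theta-x)$.

This preserves $S_p$ and the ordering of its points by distance from $v$, so the map is injective. It moves $d$ by at most $\eta$ and has Jacobian determinant $2^L$. By Lemma 2, the event has probability at most $2n^{-3}$. Now take a union bound over $p$ and $v$. ∎

The next lemma is the main step.

**Lemma 5.** *For $0<\varepsilon\le\lambda$,*
$$\mathbb E[K(\varepsilon)\mathbf 1_{\mathcal G_1}]\le4e(L+1)\,k\,\varepsilon/\lambda .$$

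*Proof.* Fix $v\ne s_1$. Let $\mathcal B_q$ be the set of $d\in\mathcal G_1$ for which $(v,q)$ is an $\varepsilon$-collision. Write $\bar s_i,\bar S_i,\bar r_i$ for the greedy run on $V\setminus\{v\}$. This run does not depend on entries involving $v$, and on $\mathcal B_q$ it agrees with the true run through stage $q$.

*The map.* For $d\in\mathcal B_q$ and $a\in\bar S_q$, put $y_a=d_{v,a}-\bar r_q$. The smallest $y_a$ lies in $[-\varepsilon,0)$. With $b=2L\lambda$, define $\phi_q$ as follows:

- Replace the smallest $y_a$ by $\lambda+\lambda y_a/(2\varepsilon)$, which lies in $[\lambda/2,\lambda)$.
- Replace every other $y_a\le b$ by $2\lambda+(1-1/L)y_a$, which lies in $(\lambda,b]$.
- Leave all other entries unchanged.

The map only increases entries. It preserves the run without $v$ and the nearest point to $v$ in $\bar S_q$, and the second formula is increasing and fixes $b$. So $\phi_q$ is injective.

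Since $b+3\lambda\le\eta/L$, condition (5) shows that at most $L$ entries change. Each changes by at most $3\lambda$, so the total change is at most $\eta$. The Jacobian determinant is at least $\frac{\lambda}{2\varepsilon}(1-1/L)^{L-1}\ge\frac{\lambda}{2e\varepsilon}$. Lemma 2 gives
$$\mathbb P(\mathcal B_q)\le\frac{4e\varepsilon}{\lambda}\,\mathbb P(\phi_q(\mathcal B_q)).\tag{6}$$

*The image.* Let $d'=\phi_q(d)$. Since $d'_{v,\bar S_q}>\bar r_q$, the greedy algorithm on $d'$ chooses $v$ at some stage $q_0\le q$. Here $q_0$ is the first stage with $d'_{v,\bar S_{q_0}}>\bar r_{q_0}$, so it depends only on $d'$. We claim that
$$\bar r_q\le\bar r_{q_0}\le\bar r_q+b.\tag{7}$$
The first inequality follows from $q_0\le q$. For the second, $v$ was not chosen at stage $q_0$ under $d$, so some $a\in\bar S_{q_0}$ has $d_{v,a}<\bar r_{q_0}$. Now use $\bar r_{q_0}<d'_{v,a}\le\max\{d_{v,a},\bar r_q+b\}$.

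*Overlap of the images.* Fix $d'$ and suppose that $Q=\{q:d'\in\phi_q(\mathcal B_q)\}$ is nonempty. Let $q^*=\max Q$, with preimage $d^*$. For any other $q\in Q$, we have $q<k-1$ and $\bar s_{q+1}\in\bar S_{q^*}$. The map $\phi_q$ does not change the entry $\{v,\bar s_{q+1}\}$, so the collision condition bounds that entry in $d'$. Applying (7) to both $q$ and $q^*$ gives
$$d^*_{v,\bar s_{q+1}}\le d'_{v,\bar s_{q+1}}\le\bar r_q+2\varepsilon\le\bar r_{q^*}+b+2\varepsilon\le d^*_{v,\bar S_{q^*}}+b+3\lambda .$$
By (5) for $d^*$, there are at most $L$ such $q$. Hence $|Q|\le L+1$, and
$$\sum_q\mathbb P(\phi_q(\mathcal B_q))\le(L+1)\,\mathbb P(v\in S_k).$$
Combine this with (6) and sum over $v$, using $\sum_v\mathbb P(v\in S_k)=k$. ∎

Put $Z_p(\varepsilon)=|W_p(\varepsilon)|-1$. Let $Y_p(\varepsilon)$ count the pairs of $E_p(\varepsilon)$ with both endpoints in $W_p(\varepsilon)$.

**Lemma 6.** *Let $0<\varepsilon\le\lambda$ and $R>0$, and put $\mathcal H=\mathcal G\cap\{|W_p(\lambda)|\le R\}$. Then:*

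*(a)* $\mathbb E[Z_p(\varepsilon)\mathbf 1_{\mathcal H}]\le2R\varepsilon/\lambda$.

*(b)* $\mathbb P\big(\mathcal H,\ Z_p(\varepsilon)\ge L+2R\varepsilon/\lambda\big)\le2n^{-3}$.

*(c)* $\mathbb P\big(\mathcal G,\ Y_p(\varepsilon)\ge L+2|W_p(\varepsilon)|^2\varepsilon/\lambda\big)\le2n^{-3}$.

*Proof.* Fix a set $I$ of $\ell\le L$ points, and consider the $d\in\mathcal H$ with $I\subseteq W_p(\varepsilon)\setminus\{s_{p+1}\}$. For each $v\in I$, replace its distance $x$ to the nearest point of $S_p$ by $r_p-(\lambda/\varepsilon)(r_p-x)$.

This preserves $s_1,\dots,s_{p+1}$, $r_p$, the nearest points, and $W_p(\lambda)$. The map is injective, moves $d$ by at most $L\lambda\le\eta$, and has Jacobian determinant $(\lambda/\varepsilon)^\ell$. In the image, $I\subseteq W_p(\lambda)$ and $|W_p(\lambda)|\le R$. Applying Lemma 2 and summing over $I$ gives
$$\mathbb E\Big[\binom{Z_p(\varepsilon)}{\ell}\mathbf 1_{\mathcal H}\Big]\le\frac{2(R\varepsilon/\lambda)^\ell}{\ell!}.$$
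Taking $\ell=1$ proves (a). Taking $\ell=L$ proves (b), by Markov's inequality and $\binom zL\ge(z-L)^L/L!$ for $z\ge L$.

For (c), fix an integer $w$ and a set of $L$ pairs. Consider the $d\in\mathcal G$ for which $|W_p(\varepsilon)|=w$ and all these pairs are counted by $Y_p(\varepsilon)$. Multiply their deviations from $r_p$ by $\lambda/\varepsilon$. None of the pairs meets $S_p$, so $r_p$ and $W_p(\varepsilon)$ are preserved. As before,
$$\mathbb E\Big[\binom{Y_p(\varepsilon)}{L}\mathbf 1_{\mathcal G}\mathbf 1_{|W_p(\varepsilon)|=w}\Big]\le\frac{2(w^2\varepsilon/\lambda)^L}{L!}\,\mathbb P(|W_p(\varepsilon)|=w).$$
Apply Markov's inequality and sum over $w$. ∎

**Proof of Theorem 4(a).** Call the numbers $6\varepsilon_j$ *scales*, and put $N=kL^2/\beta$. Let $\varepsilon_*$ be the largest scale not exceeding $\beta\lambda/(kL)$. Since $\sigma\ge\eta$, we have $\varepsilon_*\ge\beta\lambda/(2kL)$. There are $O(L)$ scales in $[\varepsilon_*,\lambda/2]$, which we call *fine*.

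By Lemmas 4 and 5 and Markov's inequality, with probability at least $1-C\beta$ we have $d\in\mathcal G_1$ and
$$K(\varepsilon_*)=0,\qquad K(\lambda)\le N,\qquad K(2\varepsilon)\le2N\varepsilon/\lambda\ \text{ for all fine }\varepsilon.\tag{8}$$
Lemma 3(a) then gives $|W_p(\lambda)|\le k+N\le2N$ for all $p$. Lemma 3(b) shows that no stage is $\varepsilon_*$-blocked, so $6\varepsilon_J\ge\varepsilon_*$ and $J=O(\log(n\sigma/\eta))$.

For a fine scale $\varepsilon$, put $z=N\varepsilon/\lambda$, so that $z\ge L/2$. By Lemma 6 with $R=2N$, outside a further event of probability $O(1/n)$, all stages and fine scales satisfy
$$|W_p(2\varepsilon)|\le1+L+8z\le11z,\qquad Y_p(2\varepsilon)\le L+44z\,|W_p(2\varepsilon)|\,\varepsilon/\lambda .$$
By (5), each point of $W_p(2\varepsilon)$ is joined to $S_p$ by at most $L$ pairs of $E_p(2\varepsilon)$. Therefore
$$|E_p(2\varepsilon)|\le12Lz+44z\,|W_p(2\varepsilon)|\,\varepsilon/\lambda.\tag{9}$$

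Fix a fine scale $\varepsilon$. Let $p_1$ be the first $\varepsilon$-blocked stage, and let $p_{i+1}$ be the first $\varepsilon$-blocked stage with radius below $r_{p_i}-\varepsilon$. Every blocked stage $p$ has $r_p\in[r_{p_i}-\varepsilon,r_{p_i}]$ for some $i$. Both $W_p(\varepsilon)$ and $S_p\setminus S_{p_i}$ then lie in $W_{p_i}(2\varepsilon)$, so $E_p(\varepsilon)\subseteq E_{p_i}(2\varepsilon)$.

The intervals $[r_{p_i}-\varepsilon,r_{p_i}]$ are disjoint. By Lemma 3(b), their number is at most $K(\varepsilon)\le2z$. The intervals $[r_{p_i}-2\varepsilon,r_{p_i}]$ cover each real number at most twice, so Lemma 3(a) gives
$$\sum_i|W_{p_i}(2\varepsilon)|\le2\big(k+K(2\varepsilon)\big)\le4N .$$
Summing (9) over the $p_i$ yields
$$|F(\varepsilon)|\le(24L+176)\,z^2=O(LN^2\varepsilon^2/\lambda^2).$$

For $\varepsilon=6\varepsilon_j$ with $j<J$, we have $t_{j+1}=\tilde O(\sigma^2\varepsilon^{-2}\log\frac1\delta)$. Each fine scale therefore contributes $\tilde O\big(\frac{k^2\sigma^2}{\beta^2\eta^2}\log\frac1\delta\big)$ to (2). For the scales above $\lambda/2$, we use $\Lambda=\tilde O(nk)$. Together with $\Lambda t_0$, they contribute $\tilde O\big(\frac{nk\sigma^2}{\eta^2}\log\frac1\delta\big)$. ∎

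**Proof of Theorem 4(b).** On the event of Appendix D, the farthest point is never deleted from $X$, and by (3) every other point eventually is. So NS-Order is $\delta$-correct for the order.

Stage $p$ continues past level $j$ only if $Z_p(\varepsilon)\ge1$, where $\varepsilon=6\varepsilon_j$. If also $\varepsilon\le\lambda$ and $d\in\mathcal G_1$, then by (3) and (5) it uses at most $L|W_p(\varepsilon)|\le2LZ_p(\varepsilon)$ estimates at level $j+1$.

Put $U(\varepsilon)=\sum_pZ_p(\varepsilon)$. By Lemma 6(a), its expectation restricted to $\mathcal G_1$ and the event (8) is at most $4kN\varepsilon/\lambda$. So with probability at least $1-C\beta$, we have $U(\beta\lambda/(kN))=0$, and $U(\varepsilon)\le LkN\varepsilon/(\beta\lambda)$ at each of the $O(L)$ scales between $\beta\lambda/(kN)$ and $\lambda$.

Each of these scales costs
$$\tilde O\Big(\frac{kN\sigma^2}{\beta\lambda\varepsilon}\log\frac1\delta\Big)\le\tilde O\Big(\frac{k^4\sigma^2}{\beta^4\eta^2}\log\frac1\delta\Big).$$
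Level $0$ and the scales above $\lambda$ use at most $nk$ estimates each, at a total cost of $\tilde O\big(\frac{nk\sigma^2}{\eta^2}\log\frac1\delta\big)$. ∎
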